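# Constant-Round Submodular Summarization Needs Randomness: A Value-Oracle Lower Bound for Polynomially Many Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a cluster summarize a massive dataset in a few rounds without flipping coins? With a random partition, two rounds of MapReduce approximate the best $k$-element summary under a monotone submodular utility within a constant factor. We show that no deterministic constant-round algorithm does so as $k$ grows. The result holds in the value-oracle model, where a machine evaluates the utility only on elements it holds. For fixed $\delta>0$ and $k\le n^{1-2\delta}$, we allow any polynomial number of machines, each holding $n^{1-\delta}$ of the $n$ elements. Replication, adaptive repartitioning, communication and computation are otherwise unrestricted.

A constant ratio then requires $\Omega(\log^*k/\log\log^*k)$ rounds, even with $O(\log n)$ random bits. The same bound holds for reaching a constant fraction of a cover quota with $O(k)$ elements, when $k$ elements attain the whole quota. The proof builds a utility from Kolmogorov complexity and amplifies it with an approximate product of submodular functions.

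## 1 Introduction

Data summarization asks for a few elements that retain most of the utility of a large dataset. When the utility is monotone submodular, the greedy algorithm has strong guarantees both for a prescribed size (*maximization*) and for a prescribed utility (*cover*).

Mirzasoleiman, Karbasi, Badanidiyuru and Krause [1] brought the cover problem to MapReduce. Their algorithm DISCOVER repeatedly calls a distributed maximization routine, and its bounds on rounds and solution size both scale with that routine's approximation ratio. Their analysis needs the routine to be deterministic. They use GREEDI [2], whose ratio on $m$ machines they bound by $O(\sqrt{\min(m,k)})$. They also observe that a random partition gives GREEDI a constant ratio [3, 4].

Is there a deterministic routine with constant ratio and constantly many rounds? MapReduce offers many ways to try. One can store each element on many machines, repartition in response to earlier answers, or run every seed of a pseudorandom partition in parallel.

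We prove that all such attempts fail in the value-oracle model. Suppose each of $r$ rounds uses at most $n^C$ machines of capacity $n^{1-\delta}$. Let $\alpha\ge2$ be an integer with $\alpha k\le n^{1-\delta}$ and

$$\log^*k\ \ge\ \log^*C+c\,\frac r\delta\log(\alpha r),\tag{1}$$

where $c$ is an absolute constant. Then every deterministic algorithm has an instance on which:

- a uniformly random set of $k$ elements attains the *entire* utility of the dataset, with probability at least $1-1/\alpha$;
- the algorithm attains at most a $1/\alpha$ fraction, even if it may return $\alpha k$ elements.

The bound on rounds grows very slowly, and we do not claim that it is tight. Its strength is that it covers every polynomial amount of total memory. For this reason it also rules out every constant-round derandomization with a logarithmic seed.

## 2 Background and Related Work

Constant-factor MapReduce algorithms for submodular maximization use random sampling or random partitions [3, 4, 5, 6, 7]. They reach $1-1/e-\epsilon$ in $O(1/\epsilon)$ rounds [6]. Whether submodular maximization needs randomness is a question emphasized, in the sequential setting, by Buchbinder and Feldman [8].

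The closest lower bounds restrict how data may move. Indyk et al. [9] proved a $\tilde\Omega(\sqrt k)$ bound for composable core-sets, which summarize each part of an adversarial partition once. Assadi and Khanna [10] showed that an $r$-round coordinator protocol either communicates $k\,n^{\Omega(1/r)}$ per machine or has ratio $k^{\Omega(1/r)}$. For a class of MapReduce algorithms with memory $n^\epsilon$, this gives $\Omega(1/\epsilon)$ rounds, which is a constant. We know of no earlier superconstant round bound for our problem with polynomially many machines of polynomial capacity. Without an oracle restriction, such MapReduce bounds face barriers from circuit complexity [11].

Karp, Upfal and Wigderson [12] separated deterministic from randomized parallel search in independence systems. Recent work on universal set families [13, 14] studies deterministic non-adaptive algorithms for unconstrained non-monotone maximization. In these models a query reveals one value. Here a machine reveals the whole function on $n^{1-\delta}$ elements.

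Our proof uses two known ideas: Lovász's criterion for a minimum of submodular functions to be submodular [15], and the approximate submodularity of Kolmogorov complexity [16]. The main new ingredient is Theorem 4.3, a substitute for a tensor product. Exact tensor products of matroids need not exist [17]. Our formula has the shape of the submodular coupling of Bérczi et al. [18], but its weights depend on the input through a fixed-point equation.

## 3 The Deterministic Summarization Problem

Let $|V|=n$. A *utility* is a monotone function $f:2^V\to\mathbb R_+$ with $f(\emptyset)=0$ and

$$f(A)+f(B)\ge f(A\cup B)+f(A\cap B).$$

Equivalently, every second difference $f(T+e+e')-f(T+e)-f(T+e')+f(T)$ is nonpositive. A *utility up to size $L$* is defined only on sets of at most $L$ elements, and satisfies these conditions wherever they make sense.

Maximization seeks a set of at most $k$ elements with largest value. Cover seeks a smallest set of value at least a quota $Q$. We write $\log$ for the binary logarithm, and $\log^*x$ for the number of times it must be applied to bring $x$ to at most $1$.

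**Distributed computation.** Fix $C\ge1$ and $0<\delta<1$. A *layout* is a family of at most $n^C$ subsets of $V$, called *machines*, each of size at most $n^{1-\delta}$. Machines may overlap arbitrarily.

In round $u=1,\dots,r$, a deterministic algorithm chooses a layout $\mathcal X_u$ as a function of all earlier answers. It then learns $f(T)$ for every $T\subseteq X$ and every $X\in\mathcal X_u$. Finally it outputs at most $n^C$ candidate summaries. It may know $k$ and $Q$ in advance.

We call this an *$(r,C,\delta)$-algorithm*. It can simulate any deterministic MapReduce algorithm with these resources whose machines query only elements they hold.

### 3.1 Naive Approaches Towards a Hard Instance

Hiding $k$ valuable elements among worthless ones fails, because one round reveals every singleton value.

A better plan is to make the elements on each machine redundant with one another, while keeping a random set valuable. The matroids of Balcan and Harvey [19] assign low rank to prescribed sets, provided those sets overlap little. Here the algorithm chooses the overlaps. Through them, submodularity can spread low values to the very sets that should stay valuable.

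Adaptivity adds a second difficulty. The layout of round two is known only after round one has been answered, and penalizing it must not change any earlier answer.

## 4 An Adversary for Polynomially Many Machines

The construction has three parts. We first reduce adaptivity to building a chain of utilities with decreasing marginal gains. We then obtain a small constant penalty for an arbitrary layout. Finally we multiply many such penalties.

### 4.1 Hiding Later Rounds

**Lemma 4.1.** *Let $g_1,\dots,g_R$ be utilities up to size $L$ such that each $g_u-g_{u+1}$ is monotone. For $N\ge0$, the function*

$$g(T)=\min_{1\le v\le R}\{(v-1)N+g_v(T)\}\tag{2}$$

*is a utility up to size $L$, and $g\ge g_R$. If $g_u(T)\le N$, then $g(T)\le uN$ and the minimum is attained at some $v\le u$.*

It therefore suffices to choose $g_u$ after seeing $\mathcal X_u$, so that it is at most $N$ on those machines. Later members of the chain then cannot affect that round's answers.

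### 4.2 A Constant Penalty from Compression

We work with fractional sets. Put $|x|=\sum_ex_e$ and $\Omega=\{x\in\mathbb R_+^V:|x|\le1\}$. The product $x\circ y$ and inequalities between vectors are coordinatewise. A function on $\Omega$ is *smooth* if it is locally the restriction of a $C^\infty$ function.

A smooth $F$ is *$(a,\Lambda)$-regular* if $F(0)=0$ and, for all $e,e'$,

$$0<a\le\partial_eF\le1,\qquad-\Lambda\le\partial_e\partial_{e'}F\le0.$$

Its gradient is then nonincreasing in $x$, so

$$\langle x,\nabla F(x)\rangle\le F(x)\le|x|.\tag{3}$$

Also, $T\mapsto L\,F(\mathbf 1_T/L)$ is a utility up to size $L$.

A regular $H$ is *$\theta$-slow* if $\sum_{e'}y_{e'}|\partial_e\partial_{e'}H(y)|\le\theta$ for all $e$ and $y\in\Omega$. For small $\theta$, rescaling the input by a constant hardly changes any marginal gain.

Naming an arbitrary element takes $\log n$ bits. Once a machine has been named, each of its elements takes only $(1-\delta)\log n$ bits. Description length therefore penalizes all machines at once, whatever their overlaps. Applying it to a sample, and averaging over many sampling rates, gives a slow function.

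**Theorem 4.2.** *There is an absolute constant $k_0$ with the following property. Let $k_0\le k\le n$, $L\ge k$, $0<\theta\le1$ and $0<\beta\le\delta/2$. Suppose that*

$$t:=\lceil Ce^{1/\theta}/\beta\rceil\le(\log k)^{1/4}.$$

*Then every layout has a $(1/2,t)$-regular, $\theta$-slow function $H$ such that:*

1. *$\langle y,\nabla H(y)\rangle\le(1-\delta/4)|y|+\beta$ whenever $y\in\Omega$ is supported on a machine;*
2. *$\mathbb E\langle y,\mathbf 1-\nabla H(y)\rangle\le\beta$ when $y=\mathbf 1_O/L$ and $O$ is a uniformly random $k$-set.*

### 4.3 Multiplying Marginal Gains

Averaging such functions does not strengthen the penalty. We want to multiply their gradients, but a product of gradients is generally not a gradient. It becomes one if each function sees the input weighted by the other's marginal gains. The resulting violation of submodularity is small when one function is slow compared with the other's second derivatives.

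**Theorem 4.3.** *Let $P$ be $(a,\Lambda)$-regular with $\Lambda\ge1$. Let $H$ be $(1/2,t)$-regular and $\theta$-slow. Suppose $0<\beta\le a/4$ and $\theta\le a\beta/(7\Lambda^2)$. Then there is an $(a/4,\Lambda+t+1)$-regular function $F$ such that every $x\in\Omega$ has a vector $p$ with*

$$\nabla P(x)\le p\le\nabla P(x/2),\qquad\nabla F(x)=p\circ\nabla H(p\circ x)-\beta|x|\mathbf 1.\tag{4}$$

We write $F=P\boxtimes H$.

### 4.4 The Adversary

We treat the list of outputs as one more layout. Set

$$R=r+1,\qquad L=6\alpha^2k,\qquad Q=3\alpha L^2,\qquad\sigma=\frac1{36\alpha^3R},\qquad N=\sigma L,$$

$$\ell=\Big\lceil\frac4\delta\ln\frac3\sigma\Big\rceil,\qquad q=R\ell,\qquad\beta=\frac{\sigma^2}{9\cdot4^q}.$$

Starting from $\Lambda_0=1$, define for $1\le i\le q$

$$\theta_i=\frac{\beta}{7\cdot4^q\Lambda_{i-1}^2},\qquad t_i=\lceil Ce^{1/\theta_i}/\beta\rceil,\qquad\Lambda_i=\Lambda_{i-1}+t_i+1.$$

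None of these numbers depends on the algorithm's choices. Given $g$ from (2), the final utility is $f(T)=Q$ for $|T|>L$, and otherwise

$$f(T)=\min\left\{Q,\ \left\lfloor Q\Big(\frac{2g(T)}k+\frac{2|T|}L\Big)\right\rfloor+|T|\,(2L-|T|)\right\}.\tag{5}$$

**Algorithm 1** The adversary

1. Set $F_0(x)=|x|$.
2. For $u=1,\dots,R$:
   - Receive $\mathcal X_u$. For $u=R$, it consists of the outputs of size at most $\alpha k$.
   - For $i=(u-1)\ell+1,\dots,u\ell$, take $H_i$ from Theorem 4.2 for $\mathcal X_u$ and $\theta_i$, and set $F_i=F_{i-1}\boxtimes H_i$.
   - Set $g_u(T)=L\,G_{u\ell}(\mathbf 1_T/L)$, where $G_i(x)=2^{q-i}F_i(x/2^{q-i})$.
   - If $u\le r$, answer with $f$ as defined above, restricting the minimum in (2) to $v\le u$.

**Theorem 4.4 (Main theorem).** *There is an absolute constant $c$ with the following property. Let $r\ge1$, $\alpha\ge2$ and $k$ be integers satisfying (1) and $\alpha k\le n^{1-\delta}$. For every deterministic $(r,C,\delta)$-algorithm, there is an integer-valued utility $f$ with $f(V)=Q=108\alpha^5k^2$ such that:*

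1. *a uniformly random $k$-set has value $Q$ with probability at least $1-1/\alpha$;*
2. *every output $S$ with $|S|\le\alpha k$ has $f(S)\le Q/\alpha$.*

## 5 Consequences

In this section $C$ and $0<\delta<1/2$ are fixed, $k\to\infty$, and $k\le n^{1-2\delta}$. Condition (1) then implies $\alpha\le n^\delta$, so the size condition of Theorem 4.4 holds. Solving (1) for $\alpha$ or for $r$ gives the following.

**Corollary 5.1.** *For fixed $r$, every deterministic $(r,C,\delta)$-algorithm for maximization has approximation ratio $2^{\Omega(\log^*k)}$. A constant ratio requires*

$$r=\Omega(\log^*k/\log\log^*k).$$

*The same number of rounds is needed to reach any fixed positive fraction of $Q$ with $O(k)$ elements, on instances that have a cover of size $k$.*

Thus, in this model, DISCOVER has no deterministic constant-round subroutine with a constant ratio.

Randomization changes the answer. For $k=o(n^{1-2\delta})$, randomized GREEDI fits the model with high probability and achieves a $(1-1/e)/2$ fraction of the optimum in expectation [3]. Applying it $O(\log(1/\epsilon))$ times to the residual utility gives expected value at least $(1-\epsilon)Q$ with $O(k\log(1/\epsilon))$ elements.

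**Corollary 5.2.** *Corollary 5.1 also holds for randomized algorithms that use $O(\log n)$ random bits in total. A single instance defeats every value of the seed.*

*Proof.* Run all seeds side by side and list all their outputs. This is a deterministic $(r,C',\delta)$-algorithm for a larger constant $C'$, so Theorem 4.4 applies. $\square$

For example, randomized GREEDI loses its constant guarantee if its partition is defined by a random constant-degree polynomial over a field of size $n^{O(1)}$.

## 6 Conclusion

In the value-oracle model, polynomially many machines of strongly sublinear capacity cannot replace randomness in constant-round, constant-factor summarization.

Three questions remain. First, the iterated logarithm arises because each product needs an exponentially larger sample than the last, and the true bound may be much higher. Second, our gap is far below $\log Q$, so it does not exclude a logarithmic ratio for exact cover. Third, our utilities need not have short descriptions, so structured classes such as coverage functions may behave differently.

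# Appendix

### Proof of Lemma 4.1

The function $g$ is monotone and vanishes on $\emptyset$. Each $g_v\ge g_R$, so $g\ge g_R$.

Let $|A\cup B|\le L$, and let the minimum in (2) be attained at $u$ for $A$ and at $v$ for $B$. By symmetry assume $u\le v$. Since $g_u-g_v$ is monotone and $g_v$ is submodular,

$$g_u(A)-g_u(A\cap B)\ge g_v(A)-g_v(A\cap B)\ge g_v(A\cup B)-g_v(B).$$

Rearranging and adding $(u+v-2)N$ gives $g(A)+g(B)\ge g(A\cap B)+g(A\cup B)$.

Finally, if $g_u(T)\le N$, then term $u$ of (2) is at most $uN$, while every later term is at least $uN$. $\square$

### Proof of Theorem 4.2

**Step 1: Description length.** Let $K(\cdot\mid z)$ be plain conditional Kolmogorov complexity. We use the conditional Kolmogorov–Levin theorem [16]: for strings $a,b$ of length at most $m$, and any string $z$,

$$K(a,b\mid z)=K(b\mid z)+K(a\mid b,z)+O(\log m),$$

with a constant independent of $z$. Extra conditioning increases complexity by at most a constant. Applying the theorem twice therefore gives

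$$K(a,a',b\mid z)+K(b\mid z)\le K(a,b\mid z)+K(a',b\mid z)+O(\log m).\tag{6}$$

Let $z$ encode $n$ and the layout. For $|S|\le t$, encode $S$ as a sorted list and put $\kappa(S)=K(S\mid z)/\log n$. Let $\omega=c_0\log\log n/\log n$ for a large absolute constant $c_0$. Since $C\le t\le\log n$, the following hold whenever all sets involved have size at most $t$.

- **(a)** $0\le\kappa(\emptyset)\le\omega$ and $-\omega\le\kappa(S+e)-\kappa(S)\le1+\omega$. An element is deleted by giving its position and inserted by giving its name.
- **(b)** Every second difference of $\kappa$ is at most $\omega$. This is (6) applied to $e,e',S$. Converting between tuples and sorted lists costs $O(\log t)$ bits.
- **(c)** If $S$ lies in a machine, then $\kappa(S)\le C+(1-\delta)|S|+\omega$. We give the machine's index, the size of $S$, and the index of $S$ among the machine's subsets of that size.
- **(d)** A uniformly random $j$-set has $\mathbb E\kappa(S)\ge j-t\omega$. Fewer than $2^i$ strings have complexity below $i$, so $\mathbb EK(S\mid z)\ge\log\binom nj-O(1)\ge j\log n-j\log t-O(1)$.

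Because $t\le(\log k)^{1/4}\le(\log n)^{1/4}$, a large enough $k_0$ ensures

$$t/k+(t+1)^2\omega\le1/t\le\beta\le\delta/2.\tag{7}$$

**Step 2: Exact submodularity.** Define

$$h(S)=\frac{\kappa(S)-\kappa(\emptyset)+\omega\left(t|S|-\binom{|S|}2\right)}{1+(t+1)\omega}.$$

The added term has marginal gains in $[\omega,t\omega]$ and second differences $-\omega$. By (a) and (b), $h$ is a utility up to size $t$ with marginal gains in $[0,1]$.

By (c) and (7), every $S$ inside a machine satisfies

$$h(S)\le2C+(1-\delta/2)|S|.\tag{8}$$

By (a) and (d), a uniformly random $j$-set with $j\le t$ satisfies

$$\mathbb E[\,j-h(S)\,]\le j-\frac{j-(t+1)\omega}{1+(t+1)\omega}\le(t+1)^2\omega.\tag{9}$$

**Step 3: Sampling.** For $y\in\Omega$, one draw returns $e$ with probability $y_e$, and nothing with probability $1-|y|$. Let $S_j$ be the set returned by $j$ independent draws. The polynomial $Z(y)=\mathbb Eh(S_t)/t$ has derivatives

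$$\partial_eZ=\mathbb E[h(S_{t-1}+e)-h(S_{t-1})]\in[0,1],$$

$$\partial_e\partial_{e'}Z=(t-1)\,\mathbb E[h(S_{t-2}+e+e')-h(S_{t-2}+e)-h(S_{t-2}+e')+h(S_{t-2})]\in[-t,0].$$

When $e=e'$, the last sign follows from monotonicity. Put $\rho_0=e^{-1/\theta}$ and

$$H(y)=\frac{|y|}2+\frac\theta2\int_{\rho_0}^1Z(\rho y)\frac{d\rho}{\rho^2}.$$

Then

$$\nabla H(y)=\frac12\mathbf 1+\frac\theta2\int_{\rho_0}^1\nabla Z(\rho y)\frac{d\rho}\rho,\qquad\nabla^2H(y)=\frac\theta2\int_{\rho_0}^1\nabla^2Z(\rho y)\,d\rho.$$

The measure $\theta\,d\rho/\rho$ on $[\rho_0,1]$ has total mass one, so $H$ is $(1/2,t)$-regular. It is $\theta$-slow because

$$\sum_{e'}y_{e'}|\partial_e\partial_{e'}H(y)|=\frac\theta2\big(\partial_eZ(\rho_0y)-\partial_eZ(y)\big)\le\theta.$$

**Step 4: The two estimates.** If $y$ is supported on a machine, (8) gives $Z(\rho y)\le2C/t+(1-\delta/2)\rho|y|$. Hence

$$H(y)\le(1-\delta/4)|y|+Ce^{1/\theta}/t\le(1-\delta/4)|y|+\beta.$$

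With (3), this proves part 1.

For part 2, choose $O$ uniformly and then $e$ uniformly in $O$. Draw $S=S_{t-1}$ according to $\rho y$, where $y=\mathbf 1_O/L$. The event $e\in S$ has probability at most $t/k$.

Otherwise, $h(S)\le|S|$ gives

$$1-\big(h(S+e)-h(S)\big)\le|S+e|-h(S+e).$$

Conditioned on $e\notin S$ and on its size, $S+e$ is uniformly distributed, by symmetry. So (9), (7) and $|y|\le1$ give

$$\mathbb E\langle y,\mathbf 1-\nabla Z(\rho y)\rangle\le t/k+(t+1)^2\omega\le\beta.$$

Averaging over $\rho$ proves part 2. $\square$

### Proof of Theorem 4.3

Write $\|M\|$ for the largest absolute value of an entry of $M$. Put $\eta=\theta/a$, so that $7\Lambda^2\eta\le\beta$ and $\Lambda\eta\le1/2$.

**Step 1: Matrix bounds.** For $x\in\Omega$ and $p\in[a,1]^V$, define

$$w=\nabla H(p\circ x),\qquad A=-\nabla^2P(w\circ x),\qquad B=-\nabla^2H(p\circ x),\qquad D=\operatorname{diag}(x).$$

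Both $A$ and $B$ are symmetric with nonnegative entries. Since $x\le(p\circ x)/a$ and $H$ is $\theta$-slow, every row sum of $BD$ is at most $\eta$. By symmetry of $B$,

$$(ADB)_{ee'}=\sum_vA_{ev}x_vB_{ve'}\le\Lambda\eta.$$

As $|x|\le1$, every row sum of $ADBD$ is also at most $\Lambda\eta$.

**Step 2: A fixed point.** For fixed $x$, the map $p\mapsto\nabla P(x\circ\nabla H(p\circ x))$ sends $[a,1]^V$ into itself. Its Jacobian is $ADBD$, so it is a contraction with factor $1/2$ in the maximum norm. Thus there are unique $p=p(x)\in[a,1]^V$ and $w=w(x)$ with

$$p=\nabla P(w\circ x),\qquad w=\nabla H(p\circ x).\tag{10}$$

They are continuous in $x$, since the contraction factor is uniform. The matrix $I-ADBD$ is invertible, so the implicit function theorem, applied to local extensions of $P$ and $H$, shows that they are smooth.

Since $x/2\le w\circ x\le x$, we have $\nabla P(x)\le p\le\nabla P(x/2)$.

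**Step 3: The product is a gradient.** Define

$$\Phi(x)=P(w\circ x)+H(p\circ x)-\sum_ep_ew_ex_e.$$

Then $\Phi(0)=0$, and (10) gives

$$d\Phi=\sum_e\big[p_e\,d(w_ex_e)+w_e\,d(p_ex_e)-d(p_ew_ex_e)\big]=\sum_ep_ew_e\,dx_e.$$

Thus $\nabla\Phi=p\circ w$.

**Step 4: Second derivatives.** Let $J_p,J_w$ be the Jacobians of $p,w$ with respect to $x$. Let $D_p=\operatorname{diag}(p)$ and $D_w=\operatorname{diag}(w)$. Differentiating (10) gives

$$J_p=-A(D_w+DJ_w),\qquad J_w=-B(D_p+DJ_p).$$

Substituting the second equation into the first,

$$J_p=-AD_w+(ADB)D_p+(ADBD)J_p.$$

By Step 1, $\|J_p\|\le\Lambda+\Lambda\eta+\Lambda\eta\|J_p\|$, so $\|J_p\|\le3\Lambda$. Now

$$\nabla^2\Phi=D_wJ_p+D_pJ_w=-D_wAD_w-D_pBD_p+E,$$

where

$$E=D_w(ADB)D_p+D_w(ADBD)J_p-D_p(BD)J_p.$$

Again by Step 1,

$$\|E\|\le\Lambda\eta+3\Lambda^2\eta+3\Lambda\eta\le7\Lambda^2\eta\le\beta.$$

So all entries of $\nabla^2\Phi$ lie in $[-\Lambda-t-\beta,\ \beta]$.

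**Step 5: Removing the error.** Set $F(x)=\Phi(x)-\beta|x|^2/2$. Its gradient is given by (4), and each coordinate lies between $a/2-\beta\ge a/4$ and $1$. Its second derivatives lie in $[-\Lambda-t-1,\ 0]$. $\square$

### Proof of Theorem 4.4

**Step 1: The construction is defined.** We have $q=O((r/\delta)\log(\alpha r))$. Also $q\ge4/\delta$, so $\beta\le4^{-q}\le\delta/2$.

Let $U_0=\max\{C,\ 7\cdot4^q/\beta\}$, which exceeds $100$, and let $U_i=2^{2^{U_{i-1}}}$. Suppose $\Lambda_{i-1}\le U:=U_{i-1}$. Then $1/\theta_i\le U^3$ and $C/\beta\le U^2$, so

$$t_i\le\Lambda_i\le U+U^2e^{U^3}+2\le U_i.$$

Since $1/\sigma\le e^q$, we have $7\cdot4^q/\beta=2^{O(q)}$. Hence $\log^*U_q\le\log^*C+O(q)$.

For large enough $c$, condition (1) therefore gives $k\ge\max\{k_0,\,2^{2^{U_q}}\}$. So every $t_i\le(\log k)^{1/4}$, and Theorem 4.2 supplies each $H_i$.

Inductively, $F_{i-1}$ is $(4^{1-i},\Lambda_{i-1})$-regular. The choices of $\beta$ and $\theta_i$ meet the hypotheses of Theorem 4.3, so $F_i$ exists and is $(4^{-i},\Lambda_i)$-regular. Finally, $\mathcal X_R$ is a layout because $\alpha k\le n^{1-\delta}$.

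**Step 2: The function $f$ is a utility.** By (4), $\nabla F_i(x)\le\nabla F_{i-1}(x/2)$. Therefore

$$\nabla G_i(x)=\nabla F_i(x/2^{q-i})\le\nabla F_{i-1}(x/2^{q-i+1})=\nabla G_{i-1}(x).$$

Each $g_u-g_{u+1}$ is thus monotone, and Lemma 4.1 shows that $g$ is a utility up to size $L$.

In (5), taking the floor preserves monotonicity and raises a second difference by less than $2$. The term $|T|(2L-|T|)$ is increasing up to size $L$ and has second differences $-2$. Truncation at $Q$ preserves monotone submodularity. So $f$ is an integer-valued utility up to size $L$.

Moreover, $f(T)=Q$ whenever $|T|\ge L/2$. A second difference based at such a set is zero, and any other involves only sets of size at most $L$. Hence $f$ is a utility on all of $V$.

**Step 3: Machines have low value.** Let $x\in\Omega$ be supported on a machine of $\mathcal X_u$. For $0<\lambda\le1$ put

$$m_i(\lambda)=\langle x,\nabla F_i(\lambda x)\rangle\le1.$$

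Let $(u-1)\ell<i\le u\ell$. Apply (4) at $\lambda x$, and put $y=\lambda\,p\circ x$. This vector is supported on the same machine, and $|y|\le\lambda\,m_{i-1}(\lambda/2)$. Part 1 of Theorem 4.2 gives

$$m_i(\lambda)\le\frac{\langle y,\nabla H_i(y)\rangle}\lambda\le(1-\delta/4)\,m_{i-1}(\lambda/2)+\frac\beta\lambda.$$

Applying this $\ell$ times yields

$$m_{u\ell}(\lambda)\le(1-\delta/4)^\ell+\frac{2^\ell\beta}\lambda\le\frac\sigma3+\frac{2^\ell\beta}\lambda.$$

We integrate along the ray through $x$, bounding the integrand by $1$ for $\tau\le\sigma/3$:

$$G_{u\ell}(x)=\int_0^1m_{u\ell}(\tau2^{u\ell-q})\,d\tau\le\frac\sigma3+\frac\sigma3+\frac{3\cdot2^q\beta}\sigma\le\sigma.$$

Consequently,

$$g_u(T)\le N\quad\text{whenever }T\subseteq X\in\mathcal X_u\text{ and }|T|\le L.\tag{11}$$

**Step 4: The answers are consistent and the outputs are poor.** By (11) and Lemma 4.1, restricting (2) to $v\le u$ changes no answer in round $u$. Every answer therefore agrees with the final function $f$. When run on $f$, the deterministic algorithm chooses the same layouts and outputs.

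An output $S$ with $|S|\le\alpha k$ belongs to $\mathcal X_R$. By (11) and Lemma 4.1, $g(S)\le RN=k/(6\alpha)$. Then (5) gives

$$f(S)\le Q\Big(\frac1{3\alpha}+\frac{2\alpha k}L\Big)+L^2=\frac Q\alpha.$$

This proves part 2.

**Step 5: Random sets are covers.** All the functions are now fixed. Let $O$ be a uniformly random $k$-set and $x=\mathbf 1_O/L$.

In (4) we have $p\ge\nabla F_{i-1}(x)$ and $\nabla H_i(p\circ x)\ge\nabla H_i(x)$. Since $1-ab\le(1-a)+(1-b)$ for $a,b\in[0,1]$,

$$\mathbf 1-\nabla F_i(x)\le\big(\mathbf 1-\nabla F_{i-1}(x)\big)+\big(\mathbf 1-\nabla H_i(x)\big)+\beta\mathbf 1.$$

Sum over $i$ and take the inner product with $x$. By (3) and part 2 of Theorem 4.2,

$$\mathbb E\big[\,|x|-F_q(x)\,\big]\le2q\beta.$$

The quantity in brackets is nonnegative, and $g(O)\ge g_R(O)=LF_q(x)$. Markov's inequality gives

$$\Pr[g(O)<k/2]\le\frac{2q\beta}{k/(2L)}=24\alpha^2q\beta\le3\alpha^2\sigma^2\le\frac1\alpha.$$

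Whenever $g(O)\ge k/2$, equation (5) gives $f(O)=Q$. This proves part 1, and $f(V)=Q$ follows by monotonicity. $\square$
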